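\documentclass[letterpaper]{article}

\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,booktabs}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\Nj}{N^{-j}}
\newcommand{\vk}{\mathbf{k}}
\newcommand{\vK}{\mathbf{K}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\prices}{\boldsymbol{\rho}}
\newcommand{\Primal}{\mathrm{P}}
\newcommand{\Dual}{\mathrm{D}}
\newcommand{\UCEPrimal}{\tilde{\mathrm{P}}}
\newcommand{\UCEDual}{\tilde{\mathrm{D}}}

\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Universal Competitive Equilibrium via Linear Programming:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lahaie and Lubin transform the linear programs for competitive equilibrium in the main and marginal economies of an auction into a single program. They prove that if the original programs have integer optima representing feasible allocations, then so does the new one, and its optimal dual solutions give universal competitive equilibrium (UCE) prices. We give a shorter proof, for arbitrary valuations over finitely many bundles and any price structure, under their implicit convention that an excluded agent uses no resources. The key step is to set prices equal to valuations, which turns the new dual constraints back into the original ones. One inequality then shows that every optimal dual solution gives UCE prices. The only outside result used is linear programming duality.
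\end{abstract}

\section{Introduction}
\label{sec:introduction}

The Vickrey-Clarke-Groves (VCG) mechanism charges each agent for the welfare that its presence costs the others. An iterative auction that implements these payments must therefore learn about $n+1$ economies: the main economy of all $n$ agents, and the marginal economies that leave out one agent each. Prices that clear all of them at once are called \emph{universal competitive equilibrium} (UCE) prices. Together with an efficient allocation, they determine the VCG payments \citep{parkes2002,mishra2007}.

\citet{lahaie2025} give a general recipe that turns a linear program (LP) for competitive equilibrium into an LP for UCE prices. Their main result has two parts. First, if the allocation LPs of all $n+1$ economies have integer optima representing feasible allocations, then the transformed primal has an integer optimum representing an efficient allocation in every economy (their Lemma~2). Second, whenever the transformed primal has such an optimum, every optimal solution of the transformed dual gives UCE prices (their Theorem~3).

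In this paper we reprove both parts. The transformed dual links the economies only through the shared prices $\rho_i$. We fix these at the valuations, $\rho_i=v_i$, and store each agent's equilibrium surplus in its offset variables. What remains of the constraints is exactly the original duals. This identifies the optimal value as the total efficient welfare of the $n+1$ economies. On the other hand, the dual objective is a sum of upper bounds on agent utilities and seller revenues. Utilities and revenue add up to welfare, so at an optimum the efficient allocations attain every one of these bounds. This is the UCE property.

The proof of Lahaie and Lubin, which is the only earlier one we know of, works on the primal side. An exchange argument shows that two families of allocation variables can be made equal. An auxiliary LP is then formed and decomposed by economy. Finally, complementary slackness is applied to three families of constraints, and combined with the primal balance constraint and a second use of the exchange argument. Our proof consists of one substitution and one inequality. It has no exchange argument and no auxiliary LP, and the second part uses nothing about the transformed primal except its value. The hypotheses are theirs. We spell out two conventions that their proof also relies on: an excluded agent uses no resources, and an integer solution is meant to represent a feasible allocation. We do not revisit their analysis of the primal-dual auction, which is a separate application of the LP.

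\textit{Related Work.} The LP approach to equilibrium prices and Vickrey auctions was developed by \citet{bikhchandani2002package}, \citet{bikhchandani2002linear} and \citet{devries2007}. The programs below, the integer primal solution in Lemma~\ref{lem:value}, and lower envelope prices are all taken from \citet{lahaie2025}. Two ideas in our proof are classical. One is that valuations, read as prices, form a trivial UCE \citep[see][]{mishra2007}. The other is that maximum utilities plus maximum revenue bound the welfare, with equality at equilibrium. This is the elementary form of complementary slackness, and it also underlies the Lyapunov function of \citet{ausubel2006}. Our contribution is to observe that the trivial UCE extends to an optimal solution of the structured program, and that these two facts then suffice.

\textit{Outline.} Section~\ref{sec:model} sets up notation. Section~\ref{sec:lp} recalls the programs, and the whole proof is in Section~\ref{sec:proof}. Section~\ref{sec:envelope}, which the proof does not use, relates our solution to lower envelope prices. Section~\ref{sec:conclusion} closes the paper, and Appendix~\ref{app:conventions} shows that neither convention can be dropped.

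\section{The Model}
\label{sec:model}

A seller faces agents $N=\{1,\dots,n\}$. Agent $i$ has a finite set of bundles $\mK_i$, containing the empty bundle $\zero$, and a valuation $v_i:\mK_i\to\reals_+$ with $v_i(\zero)=0$. The feasible allocations $\vK=(\vk_1,\dots,\vk_n)$ form a nonempty set $\mK\subseteq\mK_1\times\dots\times\mK_n$, closed under replacing a bundle by $\zero$.

Economies are indexed by $j\in N_0=N\cup\{0\}$. Economy $j$ has agents $\Nj=N\setminus\{j\}$, so $j=0$ is the main economy, and agent $i$ belongs to the economies in $N_0^{-i}=N_0\setminus\{i\}$. The allocations of the economies are $\mK^{-0}=\mK$ and $\mK^{-j}=\{\vK\in\mK:\vk_j=\zero\}$ for $j\in N$. Put
\[
V(\Nj)=\max_{\vK\in\mK^{-j}}\sum_{i\in\Nj}v_i(\vk_i),
\qquad\qquad
W=\sum_{j\in N_0}V(\Nj).
\]
An allocation attaining $V(\Nj)$ is \emph{efficient} for economy $j$.

\subsection{UCE Prices}

Prices are functions $\rho_i:\mK_i\to\reals$, collected in $\prices=(\rho_1,\dots,\rho_n)$. Adding a constant to $\rho_i$ has no effect on the following definition, so we impose no sign restriction.

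\begin{definition}
Prices $\prices$ \emph{support} an allocation $\vK\in\mK^{-j}$ in economy $j$ if $\vk_i$ maximizes the utility $v_i-\rho_i$ over $\mK_i$ for each $i\in\Nj$, and $\vK$ maximizes the revenue $\sum_{i\in\Nj}\rho_i(\vk_i)$ over $\mK^{-j}$. They are \emph{UCE prices} if they support some allocation in every economy $j\in N_0$.
\end{definition}

Suppose that $\prices$ supports an efficient allocation $(\vk_1^{-j},\dots,\vk_n^{-j})$ in each economy $j$. Each agent is then indifferent among the bundles it receives in the economies containing it. The VCG payment of agent $i$ can therefore be read off the prices \citep{parkes2002}:
\begin{equation}
\label{eq:vcg}
\sum_{\ell\in N^{-i}}\bigl[v_\ell(\vk_\ell^{-i})-v_\ell(\vk_\ell^{-0})\bigr]
=\sum_{\ell\in N^{-i}}\bigl[\rho_\ell(\vk_\ell^{-i})-\rho_\ell(\vk_\ell^{-0})\bigr].
\end{equation}

\subsection{Allocation and Price Structure}

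A price structure is given by arbitrary \emph{embeddings} $\phi_i:\mK_i\to\reals^d$, with a vector $p\in\reals^d$ charging agent $i$ the amount $p\cdot\phi_i(\vk)$ for bundle $\vk$. Item prices, bundle prices and personalized prices all arise this way. An allocation uses the resources $\phi(\vK)=\sum_{i\in N}\phi_i(\vk_i)$.

An excluded agent who receives nothing uses no resources. To make this explicit, we write $\phi^{-j}(\vK)$ for $\phi(\vK)$ with the term of agent $j$ omitted when $\vk_j=\zero$, and we set $\phi^{-0}=\phi$. If empty bundles have embedding $0$, as they do for item prices, then $\phi^{-j}$ is simply $\phi$. In all cases,
\begin{equation}
\label{eq:resources}
\phi^{-j}(\vK)=\sum_{i\in\Nj}\phi_i(\vk_i)\qquad\text{for all }\vK\in\mK^{-j}.
\end{equation}
Lahaie and Lubin write $\phi$ throughout, and use this identity in the last inequality of the proof of their Theorem~3.

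\section{Linear Programming Formulations}
\label{sec:lp}

We use LP duality in its usual form \citep[Chapter~7]{schrijver1986}. The value of a feasible primal solution is at most the cost of a feasible dual solution (weak duality). If either program has an optimum then both do, and the optimal values agree (strong duality).

\subsection{Competitive Equilibrium}

The allocation program $\Primal(\Nj)$ of economy $j$ is
\begin{align*}
\max_{x,y\ge0}\quad & \sum_{i\in\Nj}\sum_{\vk\in\mK_i}v_i(\vk)\,x_i(\vk)\\
\text{s.t.}\quad & \sum_{i\in\Nj}\sum_{\vk\in\mK_i}\phi_i(\vk)\,x_i(\vk)=\sum_{\vK\in\mK}\phi^{-j}(\vK)\,y(\vK),\\
& \sum_{\vk\in\mK_i}x_i(\vk)\le1\quad\forall i\in\Nj,\qquad\qquad \sum_{\vK\in\mK}y(\vK)\le1.
\end{align*}
Its dual $\Dual(\Nj)$ is as follows. The hats distinguish its variables from those of the next subsection.
\begin{subequations}
\begin{align}
\min_{\hat\pi,\hat\mu\ge0,\ p\text{ free}}\quad & \sum_{i\in\Nj}\hat\pi_i+\hat\mu \notag\\
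\text{s.t.}\quad & \hat\pi_i\ge v_i(\vk)-p\cdot\phi_i(\vk) && \forall i\in\Nj,\ \vk\in\mK_i, \label{ce:a}\\
& \hat\mu\ge p\cdot\phi^{-j}(\vK) && \forall \vK\in\mK. \label{ce:b}
\end{align}
\end{subequations}

\paragraph{Integer solutions.} We call $\Primal(\Nj)$ \emph{integral} if it has an integer optimal solution whose $x$ variables represent a feasible allocation. By~\eqref{eq:resources}, the indicator vectors of every allocation in $\mK^{-j}$ are feasible for $\Primal(\Nj)$. An integral program therefore has optimal value $V(\Nj)$.

\subsection{Universal Competitive Equilibrium}

In the next two programs, each constraint is imposed for all values of its free indices $j\in N_0$, $i\in\Nj$, $\vk\in\mK_i$ and $\vK\in\mK$. The transformed dual $\UCEDual(N)$ of Lahaie and Lubin is
\begin{subequations}
\begin{align}
\min_{\pi,\mu,\alpha\ge0,\ p,\rho\text{ free}}\quad & \sum_{j\in N_0}\Bigl[\,\sum_{i\in\Nj}\pi_i^{-j}+\mu^{-j}\Bigr] \notag\\
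\text{s.t.}\quad & \pi_i^{-j}\ge v_i(\vk)-\rho_i(\vk), \label{uce:a}\\
& \rho_i(\vk)\le p^{-j}\cdot\phi_i(\vk)+\alpha_i^{-j}, \label{uce:b}\\
& \mu^{-j}\ge p^{-j}\cdot\phi^{-j}(\vK)+\sum_{i\in\Nj}\alpha_i^{-j}. \label{uce:c}
\end{align}
\end{subequations}
It is the dual of the following program $\UCEPrimal(N)$.
\begin{align*}
\max_{x,\chi,y\ge0}\quad & \sum_{j\in N_0}\sum_{i\in\Nj}\sum_{\vk\in\mK_i}v_i(\vk)\,x_i^{-j}(\vk)\\
\text{s.t.}\quad & \sum_{\vk\in\mK_i}x_i^{-j}(\vk)\le1,\qquad\qquad
\sum_{\vk\in\mK_i}\chi_i^{-j}(\vk)\le\sum_{\vK\in\mK}y^{-j}(\vK)\le1,\\
& \sum_{j\in N_0^{-i}}x_i^{-j}(\vk)=\sum_{j\in N_0^{-i}}\chi_i^{-j}(\vk)\qquad(i\in N),\\
& \sum_{i\in\Nj}\sum_{\vk\in\mK_i}\phi_i(\vk)\,\chi_i^{-j}(\vk)=\sum_{\vK\in\mK}\phi^{-j}(\vK)\,y^{-j}(\vK).
\end{align*}

\subsection{UCE Characterization}
\label{sec:proof}

The next two statements are Lemma~2 and Theorem~3 of \citet{lahaie2025}.

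\begin{lemma}
\label{lem:value}
If $\Primal(\Nj)$ is integral for every $j\in N_0$, then $\UCEPrimal(N)$ has optimal value $W$, attained by an integer solution in which each $x^{-j}$ represents an efficient allocation of economy $j$.
\end{lemma}

\begin{proof}
For each $j$, take an optimal solution $(\hat\pi^{-j},\hat\mu^{-j},p^{-j})$ of $\Dual(\Nj)$. By strong duality its cost is $V(\Nj)$. Keep $p^{-j}$ and set
\begin{equation}
\label{eq:substitution}
\rho_i=v_i,\qquad \pi_i^{-j}=0,\qquad \alpha_i^{-j}=\hat\pi_i^{-j},\qquad \mu^{-j}=\hat\mu^{-j}+\sum_{i\in\Nj}\hat\pi_i^{-j}=V(\Nj).
\end{equation}
Then \eqref{uce:a} reads $0\ge0$, \eqref{uce:b} is \eqref{ce:a}, and \eqref{uce:c} is \eqref{ce:b}. So $\UCEDual(N)$ has a feasible solution of cost $W$.

Now let $x^{-j}=\chi^{-j}$ and $y^{-j}$ be the indicator vectors of an efficient allocation of economy $j$. By~\eqref{eq:resources}, every constraint of $\UCEPrimal(N)$ holds with equality. This solution has value $W$, so it is optimal by weak duality.
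\end{proof}

\begin{theorem}
\label{thm:uce}
Suppose that $\UCEPrimal(N)$ has an integer optimal solution in which each $x^{-j}$ represents an efficient allocation of economy $j$. Then the prices $\prices$ in every optimal solution of $\UCEDual(N)$ are UCE prices.
\end{theorem}

\begin{proof}
Take an optimal solution of $\UCEDual(N)$. By the hypothesis and strong duality, its cost is $W$. Constraint~\eqref{uce:a} says that $\pi_i^{-j}$ bounds agent $i$'s utility for every bundle. Summing \eqref{uce:b} over $i\in\Nj$ and applying \eqref{eq:resources} and \eqref{uce:c} shows that $\mu^{-j}$ bounds the revenue of every allocation in $\mK^{-j}$. Hence, for any choice of efficient allocations $(\vk_1^{-j},\dots,\vk_n^{-j})$,
\begin{equation}
\label{eq:squeeze}
W=\sum_{j\in N_0}\Biggl[\,\sum_{i\in\Nj}\underbrace{\bigl(v_i(\vk_i^{-j})-\rho_i(\vk_i^{-j})\bigr)}_{\le\,\pi_i^{-j}}
+\underbrace{\sum_{i\in\Nj}\rho_i(\vk_i^{-j})}_{\le\,\mu^{-j}}\Biggr]
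\le\sum_{j\in N_0}\Bigl[\,\sum_{i\in\Nj}\pi_i^{-j}+\mu^{-j}\Bigr]=W.
\end{equation}
So every bound is attained. In each economy, the chosen bundles maximize utility and the chosen allocation maximizes revenue.
\end{proof}

To go from integrality of the original programs to UCE prices, one does not need $\UCEPrimal(N)$ at all. The inequality in~\eqref{eq:squeeze} shows that every feasible dual solution costs at least $W$, with equality only at UCE prices, and \eqref{eq:substitution} attains $W$.

\section{Lower Envelope Prices}
\label{sec:envelope}

The prices $\rho_i=v_i$ serve only to determine the optimal value, and an auction need not elicit them. In any optimal solution of $\UCEDual(N)$ we may raise $\rho_i(\vk)$ to
\[
\min_{j\in N_0^{-i}}\bigl[p^{-j}\cdot\phi_i(\vk)+\alpha_i^{-j}\bigr]
\]
without affecting feasibility or cost. Under the hypothesis of Theorem~\ref{thm:uce}, this gives the lower envelope UCE prices of Lahaie and Lubin.

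\subsection{The Set of Optimal Prices}

When empty bundles have embedding $0$, valuations and lower envelopes are, up to additive constants, the two ends of a range of optimal prices. Integrality is not needed for this. Let $u_i(p)=\max_{\vk\in\mK_i}[v_i(\vk)-p\cdot\phi_i(\vk)]$.

\begin{theorem}
\label{thm:range}
Assume $\phi_i(\zero)=0$ for all $i\in N$. Prices $\prices$ and vectors $(p^{-j})_{j\in N_0}$ extend to an optimal solution of $\UCEDual(N)$ if and only if each $p^{-j}$ extends to an optimal solution of $\Dual(\Nj)$, and there are constants $0\le c_i\le\min_{j\in N_0^{-i}}u_i(p^{-j})$ such that
\begin{equation}
\label{eq:range}
v_i(\vk)\;\le\;\rho_i(\vk)+c_i\;\le\;\min_{j\in N_0^{-i}}\bigl[p^{-j}\cdot\phi_i(\vk)+u_i(p^{-j})\bigr]
\qquad\forall i\in N,\ \vk\in\mK_i.
\end{equation}
\end{theorem}

\begin{proof}
Let $L_j$ be the optimal value of $\Dual(\Nj)$, and let $R(p)=\max_{\vK\in\mK}p\cdot\phi(\vK)$. The assumption gives $u_i(p)\ge0$ and $R(p)\ge0$. So the unique cheapest extension of $p$ in $\Dual(\Nj)$ is $\hat\pi_i=u_i(p)$, $\hat\mu=R(p)$.

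Any feasible solution of $\UCEDual(N)$ gives a feasible solution of each $\Dual(\Nj)$, namely
\begin{equation}
\label{eq:back}
p=p^{-j},\qquad \hat\pi_i=\pi_i^{-j}+\alpha_i^{-j},\qquad \hat\mu=\mu^{-j}-\sum_{i\in\Nj}\alpha_i^{-j}.
\end{equation}
Indeed, \eqref{uce:a} and \eqref{uce:b} give $\hat\pi_i\ge u_i(p)$, and \eqref{uce:c} gives $\hat\mu\ge R(p)$. The costs of these solutions sum to the original cost, which is therefore at least $\sum_jL_j$.

If the stated conditions hold, set $\pi_i^{-j}=c_i$, $\alpha_i^{-j}=u_i(p^{-j})-c_i$ and $\mu^{-j}=R(p^{-j})+\sum_{i\in\Nj}\alpha_i^{-j}$. This solution is feasible and costs $\sum_jL_j$, so it is optimal. The conditions can always be met with $\rho_i=v_i$ and $c_i=0$, so the optimal value is $\sum_jL_j$.

Conversely, at an optimum of $\UCEDual(N)$ each solution~\eqref{eq:back} must be optimal, which forces $\pi_i^{-j}+\alpha_i^{-j}=u_i(p^{-j})$. Then $c_i=\min_{j\in N_0^{-i}}\pi_i^{-j}$ lies in the stated interval, and \eqref{uce:a} and \eqref{uce:b} give the two inequalities in~\eqref{eq:range}.
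\end{proof}

\subsection{Multi-Unit Example}

Consider the four-unit instance of \citet{lahaie2025}, with $\phi_i(k)=k$. Agents A, B and C have marginal values $(8,5,4,2)$, $(7,3,2)$ and $(6,1)$. In each row of Table~\ref{tab:example}, the surpluses and the revenue $4p^{-j}$ add up to the welfare of the listed allocation. Both the allocation and the price are therefore optimal.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
Economy & Allocation & $p^{-j}$ & $u_A$ & $u_B$ & $u_C$ & $V(\Nj)$\\
\midrule
Main & $(2,1,1)$ & 4 & 5 & 3 & 2 & 26\\
Without A & $(0,3,1)$ & 1 & -- & 9 & 5 & 18\\
Without B & $(3,0,1)$ & 2 & 11 & -- & 4 & 23\\
Without C & $(3,1,0)$ & 3 & 8 & 4 & -- & 24\\
\bottomrule
\end{tabular}
\caption{Efficient allocations, unit prices and surpluses in the four economies.}
\label{tab:example}
\end{table}

Substitution~\eqref{eq:substitution} uses the surplus columns as the offsets $\alpha$ and the last column as $\mu$, at cost $W=91$. At the upper end of~\eqref{eq:range}, with $c=(5,3,2)$, the prices for $0,1,2,\dots$ units are
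\[
\rho_A=(0,4,8,12,14),\qquad \rho_B=(0,4,7,9),\qquad \rho_C=(0,4,5).
\]
Formula~\eqref{eq:vcg} then gives the VCG payments $5$, $4$ and $4$.

\section{Conclusion}
\label{sec:conclusion}

The UCE program of Lahaie and Lubin requires all economies to share one set of prices. This requirement does not raise the optimal cost, because the valuations can always serve as those prices. When the allocation programs are integral, the optimal cost is thus the total efficient welfare, and any feasible solution of that cost clears every economy.

\appendix

\section{The Two Conventions}
\label{app:conventions}

The statements in Section~\ref{sec:proof} fail if the conventions we made explicit are dropped. Both examples have a single item, with bundles $0$ and $1$.

\paragraph{Integer solutions represent feasible allocations.} Take two agents of value $1$, and let every embedding be identically zero. All the allocation programs have integer optima. However, every optimum of $\Primal(N)$ or $\UCEPrimal(N)$ gives the item to both agents in the main economy. So Lemma~\ref{lem:value} would fail if integrality meant only that the variables are integers.

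\paragraph{An excluded agent uses no resources.} Take three agents of values $10$, $2$ and $1$, so that $W=32$. Let
\[
\phi_1(0)=(0,-1),\qquad \phi_1(1)=\phi_2(1)=(1,0),\qquad \phi_3(1)=(0,1),\qquad \phi_2(0)=\phi_3(0)=(0,0),
\]
and suppose that the programs use $\phi$ in place of $\phi^{-j}$, so that \eqref{eq:resources} fails for $j=1$. In every economy, let $x=\chi$ give the item to the highest-value agent present, and let $y$ select the allocation that gives it to agent~1. This is an integer feasible solution of value $32$, and its $x$ variables represent efficient allocations.

For the dual, take $p^{-j}=(2,5)$ for all $j$, so that $\max_{\vK\in\mK}p^{-j}\cdot\phi(\vK)=2$. Price the item at $7$, $2$ and $5$ for the three agents, and the empty bundle at $0$. Set $\pi_1^{-j}=3$, $\alpha_1^{-j}=5$ and $\mu^{-j}=7$ for $j\ne1$, set $\mu^{-1}=2$, and let all other variables be zero. This solution is feasible and costs $32$, so both solutions are optimal. Yet without agent~1, the seller's unique revenue-maximizing choice is to sell to agent~3, who does not want the item at price $5$. These are not UCE prices, so Theorem~\ref{thm:uce} would fail.

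\end{document}
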